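# Debiasing Orlicz space regularization of optimal transport by balanced reference measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic optimal transport has a debiased version, the Sinkhorn divergence. We construct a counterpart for sparse regularization. It applies to the quadratic cost on a compact subset of $\mathbb R^n$ or on the torus, and to every finite, differentiable, strictly convex, superlinear Young's function with zero slope at the origin, hence to $L^p$ regularization for all $1<p<\infty$. The reference measure of the penalty is computed from the marginals by symmetric scaling. The resulting functional is non-negative, vanishes only for equal marginals and metrizes weak convergence. In $\mathbb R^n$, for fixed marginals and a fixed regularization parameter $\gamma$, it is estimated from $N$ samples at the rate $N^{-1/2}$. For all marginals, its square root differs from that of the transport cost by $O(\sqrt\gamma)$. Under a mild smoothness condition on the Young's function, and for positive $\beta$-Hölder densities with $\beta<1$, the bias is $O(\gamma^{1+\beta})$ on the torus and $O(\gamma^{1+\beta}+\gamma^{3/2})$ on convex $C^{1,1}$ domains. For a smooth Young's function and smooth positive densities on the torus, the plan fills a tube of width of order $\sqrt\gamma$, while the value, the dual solutions and a debiased barycentric map are accurate to $O(\gamma^2)$.

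## 1 Introduction

Let $\mu_1,\mu_2$ be probability measures on a compact set $X$ and let $c(x,y)=\frac12|x-y|^2$. We study the approximation of the Kantorovich problem
$$\mathrm{OT}(\mu_1,\mu_2)=\min_\pi\int c\,d\pi ,\tag{OT}$$
in which $\pi$ runs through the measures with marginals $\mu_1$ and $\mu_2$. Lorenz and Mahler [19] add the penalty $\gamma\int\Phi(d\pi/d\lambda)\,d\lambda$ and leave two choices free: the Young's function $\Phi$ and the product measure $\lambda=\lambda_1\otimes\lambda_2$. Functions such as $\Phi(t)=t^p/p$ are attractive because they produce sparse plans [2, 20]. The measure $\lambda$ is usually the Lebesgue measure or $\mu_1\otimes\mu_2$. For the entropy it does not affect the plan, but for other penalties it does [22]. We use this dependence to remove the bias of the regularization.

For the entropy, one removes the bias by subtracting the mean of the two self-transport values. This gives the Sinkhorn divergence [24, 14]. It is positive for $\mu_1\ne\mu_2$ and metrizes weak convergence [11], and it can be estimated at the parametric rate [13]. For regular marginals it differs from (OT) by $O(\ell^4)$, where $\ell$ is the length over which the plan is blurred [6, 7].

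The same recipe does not remove the bias of $L^p$ regularization. Take $\lambda=\mu_1\otimes\mu_2$, and let $f_i$ be the densities and $T$ the optimal map. Following [10, 12], it is shown in [4, Theorem 2.1] that for regular data the regularized value exceeds (OT) by
$$(C+o(1))\,\ell^2\int (f_1\cdot f_2\circ T)^{-a}\,d\mu_1,\qquad a=\tfrac{p-1}{n(p-1)+2},\quad \ell=\gamma^{1/(n(p-1)+2)} .$$
After subtracting the self-transport values, the leading term is $-\frac C2\ell^2\int(f_1^{-a}-(f_2\circ T)^{-a})^2\,d\mu_1$. It vanishes only if $T$ preserves volume. For $p=2$, the dual solutions also have a bias of order $\ell^2$, and this bias is nonlocal [15, Theorem 1.3]. Moreover, the positivity proof in [11] needs a positive definite kernel, whereas the kernels $(1-|z|^2/2)_+^r$ of $L^p$ regularization have Fourier transforms that change sign. We know of no earlier functional built on sparse regularization that is both a divergence and accurate beyond the order $\ell^2$.

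We take for $\lambda_i$ the measure for which the self-transport problem of $\mu_i$ has constant dual solutions. It exists for every $\mu_i$ and is found by symmetric matrix scaling. For the Gibbs kernel, this scaling appears in [11, 17, 18]. For a regular density it is close to a multiple of $\sqrt{f_i}\,dx$, a fact known in manifold learning [21, 27]. By the Monge–Ampère equation, these square roots make the local problems along the graph of $T$ equivalent to each other. This is why the bias cancels, whatever $\Phi$ is.

### 1.1 Notation and problem statement

We write $\mathfrak M_+(X)$ and $\mathcal P(X)$ for the finite non-negative measures and the probability measures on $X$, with the weak-$*$ topology. We set $\Omega_i=\operatorname{spt}\mu_i$, $(u\oplus v)(x,y)=u(x)+v(y)$ and $(u\otimes v)(x,y)=u(x)v(y)$. Balls $B(x,r)$ are closed. The notation $a\asymp b$ means $C^{-1}b\le a\le Cb$. From now on, $\ell=\sqrt\gamma$. For a continuous symmetric kernel $G$, let
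$$G\nu(x)=\int G(x,y)\,d\nu(y),\qquad \langle\nu,\nu'\rangle_G=\int G\nu\,d\nu' .$$
The following holds throughout.

**Assumption 1.1.** Either $X\subset\mathbb R^n$ is compact and $\gamma>0$, or $X=\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with its geodesic distance and $0<\gamma<1/8$. The Young's function is $\Phi(t)=\int_0^t\varphi$, where $\varphi$ is an increasing homeomorphism of $[0,\infty)$.

Let $\psi=\varphi^{-1}$ on $[0,\infty)$ and $\psi=0$ on $(-\infty,0)$, and let $\Psi(s)=\int_0^s\psi$. Define
$$m_0=\int_{\mathbb R^n}\psi\big(1-\tfrac{|z|^2}2\big)dz,\qquad m_1=\int_{\mathbb R^n}\Psi\big(1-\tfrac{|z|^2}2\big)dz,\qquad \sigma=\frac{m_1}{m_0},$$
and the kernels
$$k=\psi(1-c/\gamma),\qquad K=\Psi(1-c/\gamma),\qquad H(x,y)=\frac{m_1}{(2\pi)^{n/2}}\,e^{-|x-y|^2/(2\gamma)} .$$
On the torus, $H$ is summed over the lifts of $y$. Since the Gaussian has a positive Fourier transform, $\|\nu\|_H=\langle\nu,\nu\rangle_H^{1/2}$ is a norm on signed measures.

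We call $\lambda_i\in\mathfrak M_+(X)$ the *balanced reference measure* of $\mu_i$ if
$$(k\lambda_i)\,\lambda_i=\mu_i .\tag{B}$$
Lemma 2.1 shows that there is exactly one. Put $h_i=k\lambda_i$ and $\lambda=\lambda_1\otimes\lambda_2$. A density $\rho\ge0$ is *feasible* if $\rho\lambda$ has the marginals $\mu_1$ and $\mu_2$, that is, if $\int\rho\,d\lambda_2=h_1$ and $\int\rho\,d\lambda_1=h_2$ almost everywhere. The regularized problem is
$$\mathrm{OT}_\gamma(\mu_1,\mu_2)=\inf_{\rho\text{ feasible}}\int c\rho+\gamma\Phi(\rho)\,d\lambda ,\tag{P}$$
and its predual is to maximize, over $\alpha_i\in C(\Omega_i)$,
$$\mathcal D(\alpha_1,\alpha_2)=\int\alpha_1\,d\mu_1+\int\alpha_2\,d\mu_2-\gamma\int\Psi\Big(\frac{\alpha_1\oplus\alpha_2-c}\gamma\Big)d\lambda .\tag{P*}$$
The subject of this paper is the debiased value
$$S_\gamma(\mu_1,\mu_2)=\mathrm{OT}_\gamma(\mu_1,\mu_2)-\gamma+\gamma\langle\lambda_1,\lambda_2\rangle_K+\frac\gamma2\|\lambda_1-\lambda_2\|_H^2 .\tag{S}$$

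### 1.2 Contribution and Organization

Section 2 establishes existence, uniqueness and stability of balanced reference measures.

In Section 3 the parameter $\gamma$ is fixed. The first main result (Theorem 3.2) says that $S_\gamma$ is a continuous divergence that metrizes weak convergence. Theorem 3.4 gives the rate $N^{-1/2}$ for empirical marginals in $\mathbb R^n$, with a constant that depends on the data.

Section 4 treats small $\gamma$. Theorem 4.1 bounds the bias for arbitrary marginals. The second main result (Theorem 4.7) shows that the bias of order $\gamma=\ell^2$ cancels for positive Hölder densities with a regular optimal map, on convex bodies and on the torus. It needs some smoothness of $\Phi$, which all powers have. The third (Theorem 4.10) proves uniform errors $O(\gamma^2)=O(\ell^4)$ for the dual solutions and the debiased barycentric map, and locates the support of the plan. It is proved for smooth data on the torus. Two calculations are deferred to the appendix.

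## 2 Young's functions and balanced reference measures

For $t\ge0$ and $s\in\mathbb R$, the gap in Young's inequality is
$$Y(t,s)=\Phi(t)+\Psi(s)-ts=\int_{\psi(s)}^t(\varphi(\tau)-s)\,d\tau .$$
It vanishes exactly for $t=\psi(s)$, and
$$0\le Y(t,s)\le|t-\psi(s)|\,|\varphi(t)-s| .\tag{2.1}$$
For $\alpha_i\in C(\Omega_i)$, the marginal constraints give
$$\mathrm{OT}_\gamma(\mu_1,\mu_2)=\mathcal D(\alpha_1,\alpha_2)+\gamma\inf_{\rho\text{ feasible}}\int Y(\rho,\theta)\,d\lambda,\qquad\theta=\frac{\alpha_1\oplus\alpha_2-c}\gamma .\tag{2.2}$$

We also use the rounding step of [1]. Suppose that $\rho\ge0$ has marginal densities $r_i\le h_i$ with respect to $\lambda_i$, and mass $1-m<1$. Then its *completion*
$$\rho+m^{-1}(h_1-r_1)\otimes(h_2-r_2)\tag{2.3}$$
is feasible.

**Lemma 2.1.** *Every $\mu\in\mathcal P(X)$ has exactly one balanced reference measure $\lambda_\mu$. It has the same support as $\mu$, and $k\lambda_\mu$ is positive there. The map $\mu\mapsto\lambda_\mu$ is injective and continuous. For every Borel set $E$ of diameter at most $\ell$,*
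$$k\lambda_\mu\ge\psi(\tfrac12)\lambda_\mu(E)\ \text{ on }E,\qquad \psi(\tfrac12)\lambda_\mu(E)^2\le\mu(E).\tag{2.4}$$

*Proof.* Let $\Lambda=\{\nu\in\mathfrak M_+(X):\langle\nu,\nu\rangle_k=1\}$ and $\mathcal B\nu=(k\nu)\nu$. We have $k(x,y)\ge\psi(\frac12)$ for $|x-y|\le\ell$. Hence the assertions on the support and (2.4) hold for each $\nu\in\Lambda$ with $\mu=\mathcal B\nu$. In particular, the measures in $\Lambda$ have bounded mass. If $\nu^j\to\nu$ weakly-$*$, then $k\nu^j\to k\nu$ uniformly. So $\Lambda$ is compact and $\mathcal B:\Lambda\to\mathcal P(X)$ is continuous. It remains to show that $\mathcal B$ is bijective.

Let $\mu=\sum_ja_j\delta_{x_j}$ be a finite sum with $a_j>0$. The function
$$\tfrac12\sum_{i,j}k(x_i,x_j)l_il_j-\sum_ja_j\log l_j$$
attains its minimum on the open positive orthant, because $k\ge0$ and $k(x,x)>0$. At a minimizer, $\mathcal B(\sum_jl_j\delta_{x_j})=\mu$. Thus the range of $\mathcal B$ is dense. It is also compact, so $\mathcal B$ is onto.

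If $\mathcal B\nu=\mathcal B\nu'=\mu$, then $\nu'=e^u\nu$, where $u=\log(k\nu/k\nu')$ is continuous on $\operatorname{spt}\mu$. The measures $k\cdot(\nu\otimes\nu)$ and $k\cdot(\nu'\otimes\nu')$ have the same marginals, so
$$\int k\,(e^{u\oplus u}-1)(u\oplus u)\,d(\nu\otimes\nu)=0 .$$
The integrand is continuous and non-negative. It therefore vanishes at $(x,x)$ for all $x\in\operatorname{spt}\mu$, which gives $u=0$. ∎

The next lemma shows that a measure which nearly solves (B) is uniformly close to the solution.

**Lemma 2.2.** *Let $\lambda_\mu=w\tilde\lambda$, where $\tilde\lambda$ has the same support as $\mu$ and $w$ is continuous and positive there. Suppose that for some $\kappa>0$ and $\eta\ge0$,*
$$\tilde\lambda(B(x,\ell/2))\ge\kappa\|k\tilde\lambda\|_\infty\ \text{ for }x\in\operatorname{spt}\mu,\qquad e^{-\eta}\mu\le(k\tilde\lambda)\tilde\lambda\le e^\eta\mu .$$
*If $\eta\le\eta_0$, then $|\log w|\le C\eta$. The constants $\eta_0>0$ and $C$ depend only on $\kappa\psi(\frac12)$.*

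*Proof.* Consider the Markov kernel $P(x,dy)=k(x,y)\tilde\lambda(dy)/k\tilde\lambda(x)$ on $\operatorname{spt}\mu$. Since $\mu=(w\,Pw)(k\tilde\lambda)\tilde\lambda$, we have $|\log(w\,Pw)|\le\eta$. Let $w^+$ and $w^-$ be the maximum and the minimum of $w$. Evaluating at a maximum point $x_0$ and at a minimum point gives
$$|\log(w^+w^-)|\le\eta,\qquad Pw(x_0)\le e^{2\eta}w^- .$$

Let $\nu$ be the normalized restriction of $\tilde\lambda$ to $E=B(x_0,\ell/2)\cap\operatorname{spt}\mu$, and let $\bar w=\int w\,d\nu$. For all $x\in E$ we have $P(x,\cdot)\ge\kappa\psi(\frac12)\nu$. Applying this at $x_0$ to the function $w-w^-$ yields $\bar w\le(1+C\eta)w^-$.

Choose $x_1\in E$ with $w(x_1)\le\bar w$. Then $Pw(x_1)\ge e^{-\eta}/\bar w\ge(1-C\eta)w^+$. Applying the lower bound for $P$ at $x_1$ to $w^+-w$ yields $\bar w\ge(1-C\eta)w^+$. Hence both $w^+/w^-$ and $w^+w^-$ equal $1+O(\eta)$. ∎

**Example 2.3.**

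1. For $\Phi(t)=t^2/2$ we have $k=(1-c/\gamma)_+$ and $K=k^2/2$. For discrete marginals, (B) is the symmetric scaling of a matrix that links only points at distance below $\sqrt{2\gamma}$. Problem (P) is then a quadratically regularized problem with weights.
2. The entropy $\Phi(t)=t\log t$ is outside Assumption 1.1, but the definitions make sense with $\psi(s)=\Psi(s)=e^{s-1}$. In $\mathbb R^n$ one finds $k=K=H=e^{-c/\gamma}$, and the last three terms of (S) add up to zero. The usual entropic self-transport value of $\mu_i$ is $-2\gamma\int\log h_i\,d\mu_i$. Hence $S_\gamma$ is exactly the Sinkhorn divergence.

## 3 Existence of Solutions and the Divergence Property

### 3.1 Existence of continuous dual solutions

For general reference measures, (P\*) may have no continuous solution [19, Section 3.2]. For balanced ones it always has one.

**Proposition 3.1.** *For all $\mu_1,\mu_2\in\mathcal P(X)$, problem (P\*) has a solution, and its value is $\mathrm{OT}_\gamma(\mu_1,\mu_2)$. For every solution, $\rho=\psi((\alpha_1\oplus\alpha_2-c)/\gamma)$ is the unique minimizer of (P).*

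*Proof.* By (2.2), it suffices to find continuous $\alpha_i$ for which $\psi(\theta)$ is feasible.

Split $\Omega_i$ into finitely many cells of positive measure and diameter at most $1/j$, for instance Voronoi cells. Let $h_i^j$ and $c^j$ be the cell averages of $h_i$ and $c$ with respect to $\lambda_i$ and $\lambda$. The optimality conditions of the discretized problem provide step functions $\alpha_i^j$ such that $\theta^j=(\alpha_1^j\oplus\alpha_2^j-c^j)/\gamma$ satisfies
$$\int\psi(\theta^j)\,d\lambda_2=h_1^j,\qquad\int\psi(\theta^j)\,d\lambda_1=h_2^j .\tag{3.1}$$

Normalize so that $0$ is a $\mu_2$-median of $\alpha_2^j$. The discrete plan is concentrated on $\{\alpha_1^j\oplus\alpha_2^j>0\}$, so $\mu_1(\alpha_1^j>0)\ge\mu_2(\alpha_2^j\le0)\ge\frac12$. Thus $\lambda_i(\alpha_i^j\ge0)\ge1/(2\max h_i)$ for both $i$. Since $\psi$ is unbounded, (3.1) bounds both functions from above, uniformly in $j$. Since $h_i^j>0$, we also have $\alpha_i^j>-\max\alpha_{3-i}^j$. Hence the $\alpha_i^j$ are uniformly bounded, and $|\theta^j|\le C$.

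As $h_1^j\ge\min_{\Omega_1}h_1>0$, there is $s_0>0$ with $\lambda_2(\theta^j(x,\cdot)\ge s_0)\ge s_0$ for all $x$ and $j$. If $t>0$ and
$$\alpha_1^j(x')-\alpha_1^j(x)\ge\gamma t+\|c^j(x',\cdot)-c^j(x,\cdot)\|_\infty ,$$
then (3.1) implies
$$h_1^j(x')-h_1^j(x)\ge s_0\min_{s_0\le s\le C}\big(\psi(s+t)-\psi(s)\big)>0 .$$
The functions $h_1^j$ and $c^j$ converge uniformly to continuous functions. So $(\alpha_1^j)$ is asymptotically equicontinuous, and the same holds for $(\alpha_2^j)$. A subsequence converges uniformly to a continuous pair, and (3.1) passes to the limit. ∎

We denote the optimal plan $\rho\lambda$ by $\pi_\gamma$.

### 3.2 Positivity and weak convergence

**Theorem 3.2 (Divergence property).** *The functional $S_\gamma$ is symmetric and continuous on $\mathcal P(X)^2$. It satisfies*
$$S_\gamma(\mu_1,\mu_2)\ge\frac\gamma2\|\lambda_1-\lambda_2\|_H^2 ,$$
*and it vanishes if and only if $\mu_1=\mu_2$. A sequence $\mu^j$ converges weakly-$*$ to $\mu$ if and only if $S_\gamma(\mu^j,\mu)\to0$.*

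*Proof.* Symmetry is clear. With $\alpha_1=\gamma$ and $\alpha_2=0$, identity (2.2) writes (P) as a Bregman projection, as in [9], and gives
$$S_\gamma(\mu_1,\mu_2)=\gamma\min_{\rho\text{ feasible}}\int Y(\rho,1-c/\gamma)\,d\lambda+\frac\gamma2\|\lambda_1-\lambda_2\|_H^2 .$$
This proves the lower bound. If $S_\gamma=0$, then $\lambda_1=\lambda_2$ and hence $\mu_1=\mu_2$. If $\mu_1=\mu_2$, then $\rho=k$ is feasible by (B), and both terms vanish.

Now let $\mu_i^j\to\mu_i$. By Lemma 2.1, $\lambda_i^j\to\lambda_i$ weakly-$*$ and $h_i^j\to h_i$ uniformly on $X$. The last two terms of (S) therefore converge. Extend a solution of (P\*) for $(\mu_1,\mu_2)$ continuously to $X$. Inserting it into (2.2) for $(\mu_1^j,\mu_2^j)$ shows that $\mathrm{OT}_\gamma$ is lower semicontinuous.

For upper semicontinuity, let $\rho=\psi(\theta)\in C(X^2)$ be built from the extended solution, and fix $0<t<1$. The continuous functions $r_i=\int\rho\,d\lambda_{3-i}$ equal $h_i>0$ on $\Omega_i$. Choose $\chi_i\in C(X,[0,1])$ equal to $1$ on $\Omega_i$ and with support in $\{(1-t)r_i<h_i\}$.

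For large $j$, the marginal densities of $(1-t)(\chi_1\otimes\chi_2)\rho\,\lambda^j$ are at most $h_i^j$. The completions (2.3) are feasible for $(\mu_1^j,\mu_2^j)$. They converge uniformly to a continuous function that equals $\rho_t=(1-t)\rho+t\,h_1\otimes h_2$ on $\Omega_1\times\Omega_2$. Hence
$$\limsup_j\mathrm{OT}_\gamma(\mu_1^j,\mu_2^j)\le\int c\rho_t+\gamma\Phi(\rho_t)\,d\lambda .$$
Letting $t\to0$ proves continuity.

In particular, $\mu^j\to\mu$ implies $S_\gamma(\mu^j,\mu)\to0$. Conversely, if $S_\gamma(\mu^j,\mu)\to0$, then each cluster point $\nu$ of $(\mu^j)$ has $S_\gamma(\nu,\mu)=0$. Compactness of $\mathcal P(X)$ finishes the proof. ∎

**Remark 3.3.** The proofs of Proposition 3.1 and Theorem 3.2 work for any continuous symmetric cost $c\ge0$ that vanishes on the diagonal. One only has to state (2.4) for sets $E$ with $c\le\gamma/2$ on $E\times E$. Neither $k$ nor $K$ has to be positive definite.

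### 3.3 Empirical marginals

Parametric rates for the reference measure $\mu_1\otimes\mu_2$ are known, see [16] and the references there. In our setting the scaling (B) has to be controlled as well.

**Theorem 3.4.** *Let $X\subset\mathbb R^n$, and let $\hat\mu_i$ be the empirical measure of $N$ independent samples from $\mu_i$. Then*
$$\mathbb E\,\big|S_\gamma(\hat\mu_1,\hat\mu_2)-S_\gamma(\mu_1,\mu_2)\big|\le CN^{-1/2},$$
*where $C$ depends on $\mu_1,\mu_2,\Phi$ and $\gamma$, but not on $N$.*

*Proof.* Let $\alpha_i$, $\theta$ and $\rho$ be optimal for $(\mu_1,\mu_2)$, and put $\tilde\lambda_i=\hat\mu_i/h_i$. Consider the kernels $k$, $K$, $H$ and $(1-2|x-y|/\ell)_+$ on all sets $\Omega_i\times\Omega_j$. Consider also $\psi(\theta)$ and $\Psi(\theta)$ on $\Omega_1\times\Omega_2$, and their transposes. Let $\Delta$ be the maximum of the numbers
$$\Big|\int\alpha_j\,d(\hat\mu_j-\mu_j)\Big|\qquad\text{and}\qquad\sup_x\Big|\int G(x,\cdot)\,d(\tilde\lambda_j-\lambda_j)\Big| ,$$
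where $G$ runs through these kernels.

For each $G$, the functions $G(x,\cdot)$ arise by applying one monotone function to elements of the span of $1,y_1,\dots,y_n,|y|^2,\alpha_j(y)$. So the functions $G(x,\cdot)/h_j$ form a uniformly bounded VC-subgraph class [26, Lemmas 2.6.15 and 2.6.18]. The expected uniform deviation of empirical means over such a class is $O(N^{-1/2})$ [26, Theorems 2.6.7 and 2.14.1]. Hence $\mathbb E\Delta\le CN^{-1/2}$.

It remains to bound the error by $C\Delta$. Since $S_\gamma$ is bounded, we may assume that $\Delta$ is small. The kernel $(1-2|x-y|/\ell)_+$ then gives a uniform lower bound for $\tilde\lambda_i(B(x,\ell/2))$ on $\Omega_i$. The kernel $k$ gives $(k\tilde\lambda_i)\tilde\lambda_i=(1+O(\Delta))\hat\mu_i$. By Lemma 2.2, the balanced reference measure of $\hat\mu_i$ satisfies
$$\hat\lambda_i=(1+O(\Delta))\tilde\lambda_i,\qquad \hat h_i=(1+O(\Delta))h_i\quad\text{on the sample.}$$
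Consequently $\mathcal D(\alpha_1,\alpha_2)$ and the last two terms of (S) change by $O(\Delta)$ when $\mu_i$ is replaced by $\hat\mu_i$.

Moreover, the marginal densities $r_i$ of $\rho\hat\lambda$ satisfy $|r_i/\hat h_i-1|\le t:=C\Delta$. If $t=0$, then $\hat\rho=\rho$ is feasible. Otherwise $t\hat h_i\le\hat h_i-(1-2t)r_i\le3t\hat h_i$, so the completion $\hat\rho$ of $(1-2t)\rho$ satisfies $|\hat\rho-\rho|\le Ct$. By (2.1), $Y(\hat\rho,\theta)\le C\Delta$. Identity (2.2) now gives the claim. ∎

## 4 Vanishing Regularization

### 4.1 Arbitrary marginals

**Theorem 4.1.** *There is a constant $C$, depending only on $n$ and $\Phi$, such that for all pairs of marginals*
$$-\gamma\le S_\gamma-\mathrm{OT}\le4\sqrt{\gamma\,\mathrm{OT}}+C\gamma .$$
*In particular, $|\sqrt{S_\gamma}-\sqrt{\mathrm{OT}}|\le C\sqrt\gamma$.*

*Proof.* The lower bound follows from $\Phi\ge0$ and $K\ge0$. For the upper bound, let $\pi_0$ solve (OT) and put
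$$\rho(x,y)=\int\frac{k(x,x')\,k(y,y')}{h_1(x')\,h_2(y')}\,d\pi_0(x',y') .$$
This density is feasible by (B). The plan $\rho\lambda$ arises from $\pi_0$ by moving each coordinate with a Markov kernel, by at most $\ell$ in the metric $\sqrt c$. Minkowski's inequality gives $\int c\rho\,d\lambda\le(\sqrt{\mathrm{OT}}+2\ell)^2$.

By the Cauchy–Schwarz inequality,
$$\rho(x,y)^2\le\int\frac{k(x,\cdot)^2}{h_1}\,d\lambda_1\int\frac{k(y,\cdot)^2}{h_2}\,d\lambda_2 .$$
The support of $k(x,\cdot)$ is covered by $C(n)$ sets $E$ of diameter at most $\ell$. For each of them, (2.4) gives $\int_Eh_i^{-1}d\lambda_i\le1/\psi(\frac12)$. Hence $\rho\le C$, and $\int\Phi(\rho)\,d\lambda\le\varphi(C)\int\rho\,d\lambda=\varphi(C)$.

Finally, tile space by congruent cubes $Q$ with diameter between $\ell/2$ and $\ell$. Schur's test and (2.4) give $\|\lambda_i\|_H^2\le C\sum_Q\lambda_i(Q)^2\le C$. Since $K\le CH$, the last two terms of (S) are at most $C\gamma$. ∎

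The convergence results of [19] couple $\gamma$ to the mesh size or to the smoothing of the marginals. Balanced reference measures need no such condition.

**Corollary 4.2.** *Let $\mu_i^j\to\mu_i$ weakly-$*$ and $\gamma_j\to0$. Then $S_{\gamma_j}(\mu_1^j,\mu_2^j)\to\mathrm{OT}(\mu_1,\mu_2)$, and every cluster point of the regularized plans solves (OT).*

*Proof.* Combine Theorem 4.1 with the continuity of $\mathrm{OT}$ and the bound $\int c\,d\pi_\gamma\le S_\gamma+\gamma$. ∎

### 4.2 Hölder continuous densities

From here on the marginals are fixed and $\gamma$ is small. Constants may depend on $\Phi$ and on the marginals, but not on $\gamma$.

**Assumption 4.3.** Let $0<\beta\le1$.

1. The function $\varphi$ is $C^1$ on $(0,\infty)$ with $\varphi'>0$, and $t\varphi'(t)$ stays bounded as $t\to0$.
2. Either $\Omega_1=\Omega_2=\mathbb T^n$, or $\Omega_1,\Omega_2\subset\mathbb R^n$ are convex bodies. The marginals have positive Lebesgue densities $f_i\in C^{0,\beta}(\Omega_i)$.
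3. The optimal map is $T=\nabla U$ with a convex function $U\in C^{2,\beta}(\Omega_1)$. On the torus, $U$ is a function on $\mathbb R^n$ such that $U-\frac12|x|^2$ is periodic.

Part 1 holds for $\Phi(t)=t^p/p$ with $1<p<\infty$. For $\beta<1$, part 3 follows from part 2 on the torus [8, 3], and also on convex bodies with $C^{1,1}$ boundaries [5].

Write $f=f_1$, $A=\nabla^2U$ and $J=\det A=f/(f_2\circ T)$. Then $A$ is uniformly positive definite, and $T:\Omega_1\to\Omega_2$ is bi-Lipschitz. We substitute $y=T(x')$. Transport plans then become measures on $\Omega_1^2$ whose two marginals have the density $f$.

The Kantorovich potentials are $\bar\alpha_1=\frac12|x|^2-U$ and $\bar\alpha_2\circ T=\frac12|T-x|^2-\bar\alpha_1$. They satisfy
$$c(x,Tx')-\bar\alpha_1(x)-\bar\alpha_2(Tx')=D(x,x'):=U(x)-U(x')-T(x')\cdot(x-x') .$$
On the torus one takes the minimum over the lifts of $x'$. In both cases $D(x,x')\asymp|x-x'|^2$. Put
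$$\theta_0=1-D/\gamma,\qquad\vartheta(x,z)=1-\tfrac12A(x)z\cdot z .$$
Using $(\bar\alpha_1+\gamma,\bar\alpha_2)$ in (2.2), we obtain
$$\frac{S_\gamma-\mathrm{OT}}\gamma=\Big(\langle\lambda_1,\lambda_2\rangle_K+\tfrac12\|\lambda_1-\lambda_2\|_H^2\Big)-\int\Psi(\theta_0)\,d\lambda+\min_{\rho\text{ feasible}}\int Y(\rho,\theta_0)\,d\lambda .\tag{4.1}$$
We will estimate the three terms in turn.

Fix $R$ such that $\theta_0\le-1$ for $|x-x'|\ge R\ell$ and $\vartheta\le-1$ for $|z|\ge R$. Fix $\delta>0$ such that $\theta_0\ge\frac34$ for $|x-x'|\le\delta\ell$. By Taylor's formula, for $|z|\le R$,
$$\theta_0(x,x+\ell z)=\vartheta(x,z)+O(\ell^\beta),\qquad\theta_0(x+\ell z,x)=\vartheta(x,z)+O(\ell^\beta).\tag{4.2}$$
The function $\psi$ need not be Lipschitz at $0$, but it is so after integration:
$$\int\psi(\vartheta(x,z)+t)-\psi(\vartheta(x,z)-t)\,dz\le Ct\qquad(0\le t\le\tfrac12).\tag{4.3}$$
Indeed, $\int\psi'(a-|z|^2/2)\,dz$ is a constant multiple of $\int_0^a\psi'(s)(a-s)^{n/2-1}ds$. This is bounded for $\frac12\le a\le\frac32$, since $\psi'$ is continuous on $(0,\infty)$ and integrable near $0$.

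We measure errors by
$$\omega_i(x)=\ell^\beta+e^{-\operatorname{dist}(x,\partial\Omega_i)/\ell},\qquad\varepsilon^2=\ell^{2\beta}+\ell ,$$
where both second summands are omitted on the torus. Then $\int_{\Omega_i}\omega_i^2=O(\varepsilon^2)$. The function $\omega=\omega_1$ satisfies $\omega(x)\asymp\omega(x')$ for $|x-x'|\le R\ell$. Finally, define $w_i$ and $q$ by
$$\lambda_i=(m_0\ell^n)^{-1/2}\,w_i\sqrt{f_i}\,dx,\qquad q(x,x')=\frac{\sqrt{f(x)f(x')J(x')}}{m_0\ell^n}.$$
In the variables $(x,x')$, the measure $\lambda$ has the Lebesgue density $W(x,x')=w_1(x)\,w_2(Tx')\,q(x,x')$.

**Lemma 4.4.** *Under Assumption 4.3,*
$$w_i\asymp1,\qquad\int(w_i-1)^2d\mu_i=O(\varepsilon^2),\qquad\int(w_i-1)\,d\mu_i=O(\varepsilon^2),$$
*and the bracket in (4.1) equals $\sigma+O(\varepsilon^2)$.*

*Proof.* By (2.4), $h_i\le C\ell^{n/2}$. So $\lambda_i=\mu_i/h_i$ has density at least $C^{-1}\ell^{-n/2}$. Since $|B(x,r)\cap\Omega_i|\asymp r^n$ for $x\in\Omega_i$ and small $r$, this implies $h_i\ge C^{-1}\ell^{n/2}$ on $\Omega_i$. Hence $w_i\asymp1$.

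Let $u=\log w_i$ and $g=(m_0\ell^n)^{-1}k\sqrt{f_i\otimes f_i}$. The marginals of $g$ are $f_i+O(\omega_i)$, and those of $g\,e^{u\oplus u}$ are $f_i$. Therefore
$$\ell^{-n}\iint_{|x-y|\le\ell}(u\oplus u)^2\le C\iint g\,(e^{u\oplus u}-1)(u\oplus u)\le C\int|u|\,\omega_i .$$
For any set $E$ we have $\iint_{E\times E}(u\oplus u)^2\ge2|E|\int_Eu^2$. Cover $\Omega_i$ with bounded overlap by sets $B(x,\ell/2)\cap\Omega_i$ with $x\in\Omega_i$. It follows that $\|u\|_2^2\le C\varepsilon\|u\|_2$, which proves the second claim.

Let $a_i=w_i\sqrt{f_i}$, extended by zero, and let $\Delta_za=a(\cdot+\ell z)-a$. The second claim and the regularity of $f_i$ and $\Omega_i$ give $\|\Delta_za_i\|_2\le C\varepsilon(1+|z|)$. For a kernel $G(x,y)=G_0((y-x)/\ell)$ with even $G_0$, we have
$$m_0\langle\lambda_i,\lambda_j\rangle_G=\int G_0\,dz\int a_ia_j\,dx-\frac12\int G_0(z)\int\Delta_za_i\,\Delta_za_j\,dx\,dz .$$
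The same formula holds for the periodized kernel on the torus. The last term is $O(\varepsilon^2)$ for $G=k,K,H$.

Taking $G=k$ and $i=j$ gives $\int w_i^2d\mu_i=\int a_i^2=1+O(\varepsilon^2)$. This proves the third claim, because $2(w_i-1)=w_i^2-1-(w_i-1)^2$. The kernels $K$ and $H$ both have $\int G_0=m_1$. So the bracket in (4.1) is $\frac\sigma2\int(a_1^2+a_2^2)+O(\varepsilon^2)=\sigma+O(\varepsilon^2)$. ∎

**Lemma 4.5.** *Under Assumption 4.3, both marginals of $\Psi(\theta_0)q$ equal $\sigma f+O(\omega)$, and*
$$\iint\Psi(\theta_0)\,q\,dx\,dx'=\sigma+O(\varepsilon^2).$$

The proof is given in Appendix A.

For the last term of (4.1) we use a symmetric plan and complete it cell by cell. This idea is taken from [4]. Here it is carried out at the scale $\ell$, which makes the error quadratic.

**Lemma 4.6.** *Under Assumption 4.3, there is a feasible $\rho$ with $\int Y(\rho,\theta_0)\,d\lambda=O(\varepsilon^2)$.*

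*Proof.* Let $\theta_s(x,x')=\frac12(\theta_0(x,x')+\theta_0(x',x))$, and put
$$b=f^{1/2}J^{1/4},\qquad p_0=(m_0\ell^n)^{-1}\psi(\theta_s)\,b\otimes b .$$
This function is symmetric. By (4.2) and (4.3), its marginal $r$ satisfies $r=f+O(\omega)$ and $r\asymp1$.

Put $\tau=(1-\omega/4)\min(1,f/r)$. Then $\tau\le1$, $\tau\asymp1$ and $\tau=1+O(\omega)$. The marginal of $p_1=p_0\,\tau\otimes\tau$ lies between $f-C\omega$ and $(1-\omega/4)f$. It thus has the form $f-d$ with $d\asymp\omega$.

Partition $\Omega_1$ into the Voronoi cells $Q$ of a maximal $(\delta\ell/2)$-separated set. They have diameter at most $\delta\ell$ and volume $\asymp\ell^n$. The function
$$p=p_1+\sum_Q\frac{(d\,1_Q)\otimes(d\,1_Q)}{\int_Qd}$$
is symmetric with marginal $f$. On $Q\times Q$ the added term is $O(\omega\ell^{-n})$, while $p_0\asymp\ell^{-n}$. Hence $\rho=p/W$ is feasible and has the form $\rho=\xi\,\psi(\theta_s)$. For $|x-x'|\le R\ell$, the factor $\xi$ satisfies
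$$\xi\asymp1,\qquad|\xi-1|\le C\eta,\qquad\eta:=\omega(x)+|w_1(x)-1|+|w_2(Tx')-1| .$$

If $\theta_0\le0$ and $\theta_s\le0$, then $Y(\rho,\theta_0)=0$. Otherwise $|x-x'|\le R\ell$ and $|(\theta_s)_+-\theta_0|\le|\theta_s-\theta_0|\le C\ell^\beta$. The bound on $t\varphi'(t)$ gives $|\varphi(\rho)-(\theta_s)_+|\le C|\log\xi|\le C\eta$. By (2.1),
$$Y(\rho,\theta_0)\le C\eta\,\big(\eta+|\psi(\theta_s)-\psi(\theta_0)|\big)\,1_{\{|x-x'|\le R\ell\}} .$$
By (4.2) and (4.3), both marginals of $\ell^{-n}|\psi(\theta_s)-\psi(\theta_0)|$ are $O(\ell^\beta)$. We integrate against $W\asymp\ell^{-n}$ and use Lemma 4.4. The result is $O(\varepsilon^2+\ell^\beta\varepsilon)=O(\varepsilon^2)$. ∎

**Theorem 4.7 (Cancellation of the bias).** *Under Assumption 4.3, as $\gamma\to0$,*
$$S_\gamma(\mu_1,\mu_2)-\mathrm{OT}(\mu_1,\mu_2)=\begin{cases}O(\gamma^{1+\beta})&\text{on the torus,}\\ O(\gamma^{1+\beta}+\gamma^{3/2})&\text{on convex bodies.}\end{cases}$$

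*Proof.* Let $e_1=w_1-1$ and $e_2=w_2\circ T-1$. Then
$$\int\Psi(\theta_0)\,d\lambda=\iint\Psi(\theta_0)\,q\,(1+e_1\oplus e_2+e_1\otimes e_2)\,dx\,dx' .$$
We apply Lemmas 4.4 and 4.5. The constant term contributes $\sigma+O(\varepsilon^2)$. Each linear term contributes $\sigma\int e_if+O(\int|e_i|\,\omega)=O(\varepsilon^2)$. The product term is $O(\varepsilon^2)$ by the Cauchy–Schwarz inequality.

Thus the first two terms of (4.1) cancel up to $O(\varepsilon^2)$. The third lies between $0$ and $C\varepsilon^2$ by Lemma 4.6. ∎

### 4.3 Dual solutions, supports and maps

In this subsection, $X=\mathbb T^n$ and the densities $f_i$ are positive and $C^\infty$. The function $\varphi$ satisfies part 1 of Assumption 4.3 and is $C^\infty$ on $(0,\infty)$. All powers $t^p/p$ with $p>1$ are still included. By elliptic regularity $U$ is smooth, so Assumption 4.3 holds with $\beta=1$.

Following a method of Strang [25], we construct approximate solutions of very high order and then apply a crude stability estimate. The singularity of $\psi$ at $0$ is handled by the next lemma, which is proved in Appendix B.

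**Lemma 4.8.** *Let $F\in L^1_{\rm loc}(\mathbb R)$ vanish on $(-\infty,0]$ and be smooth on $(0,\infty)$. Let $\Theta$ and $g$ be smooth functions of $(z,x,t)\in\mathbb R^n\times\mathbb T^n\times\mathbb R^m$ with $\Theta(z,x,0)=\vartheta(x,z)$. Then $\int_{|z|\le R}F(\Theta)\,g\,dz$ is smooth in $(x,t)$ for small $|t|$.*

The lemma applies to $\Psi$, $\psi$ and $\psi'$. By Fubini's theorem, first derivatives of the integrals with $\Psi$ or $\psi$ may therefore be taken under the integral sign.

**Lemma 4.9.** *For every integer $M\ge2$ there are polynomials $v_1,v_2$ in $\gamma$, with coefficients in $C^\infty(\mathbb T^n)$ and without constant terms, such that $\tilde\theta=\theta_0+v_1\oplus v_2$ has the following properties. Both marginals of $\psi(\tilde\theta)W$ equal $f+O(\gamma^M)$, and*
$$\int\big(T(x')-T(x)\big)\psi(\tilde\theta)\,W\,dx'=\frac{\gamma\sigma}2\nabla f(x)+O(\gamma^2).\tag{4.4}$$
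*The errors are uniform in $x$, and $x'$ is lifted next to $x$.*

*Proof.* *i) The weights.* Let $\tilde w$ be a polynomial in $\gamma$ with smooth coefficients and constant term $1$. Put $\tilde\lambda=(m_0\ell^n)^{-1/2}\tilde w\sqrt{f_i}\,dx$. The density of $(k\tilde\lambda)\tilde\lambda$ is
$$m_0^{-1}(\tilde w\sqrt{f_i})(x)\int\psi(1-|z|^2/2)\,(\tilde w\sqrt{f_i})(x+\ell z)\,dz .$$
It is smooth in $(x,\ell)$, even in $\ell$, and equal to $f_i$ at $\ell=0$. Adding $\gamma^j\zeta$ to $\tilde w$ changes it by $2\gamma^jf_i\zeta+O(\gamma^{j+1})$. Recursively we find $\tilde w_i$ for which it equals $f_i+O(\gamma^M)$. Lemma 2.2 applies with $\kappa$ independent of $\gamma$ and gives $w_i=\tilde w_i+O(\gamma^M)$. We may therefore replace $w_i$ by $\tilde w_i$ in $W$.

After this replacement, let $r_1,r_2$ be the marginals of $\psi(\tilde\theta)W$, for any polynomials $v_i$ of the stated form. Substitute $x+\ell z$ for the variable of integration. By Lemma 4.8, the $r_i$ and the left side of (4.4) are smooth in $(x,\ell)$ near $\ell=0$. They are even in $\ell$, by the substitution $z\mapsto-z$. So they have expansions in integer powers of $\gamma$, and $r_i=f+O(\gamma)$. Lemma 4.8 and the monotonicity of $\psi$ also give, for small $t$,
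$$\int|\psi(\theta)-\psi(\tilde\theta)|\,q\,dx'\le Ct\qquad\text{whenever }|\theta-\tilde\theta|\le t .\tag{4.5}$$

*ii) The cancellation.* By Lemma 4.8, the function
$$g(x)=(m_0\ell^n)^{-1}\int\Psi(\theta_0(x,x'))\sqrt{f(x')J(x')}\,dx'$$
equals $\sigma\sqrt f+O(\gamma)$ in $C^1$. Since $\gamma\nabla_x\theta_0=T(x')-T(x)$, we obtain
$$\int\big(T(x')-T(x)\big)\psi(\theta_0)\,q\,dx'=\gamma\sqrt f\,\nabla g=\frac{\gamma\sigma}2\nabla f+O(\gamma^2).$$
By (4.5), replacing $\psi(\theta_0)q$ by $\psi(\tilde\theta)W$ changes the left side by $O(\gamma\ell)$. By parity the change is then $O(\gamma^2)$. This proves (4.4) for every choice of the $v_i$.

Integration by parts gives $\int\psi(1-|z|^2/2)\,zz^\top dz=m_1I$. Hence
$$\int\big(T(x')-T(x)\big)\big(T(x')-T(x)\big)^\top\psi(\tilde\theta)\,W\,dx'=\gamma\sigma fA+O(\ell^3).$$
For $\chi\in C^\infty(\mathbb T^n)$, we expand $\chi(Tx')-\chi(Tx)$ to second order and find
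$$\int(\chi\circ T)(r_2-r_1)\,dx=\frac{\gamma\sigma}2\int\nabla\chi(T)\cdot\nabla f+f\,\nabla^2\chi(T):A\;dx+O(\ell^3).$$
The integrand on the right is $\operatorname{div}(f\,\nabla\chi\circ T)$, and its integral vanishes. Since $T$ is a diffeomorphism, it follows that $r_1-r_2=O(\gamma^2)$.

*iii) The recursion.* We show that for each $j\ge1$ the $v_i$ can be chosen such that
$$r_1-f=O(\gamma^j),\qquad r_1-r_2=O(\gamma^{j+1}).\tag{4.6}$$
By step ii), $v_1=v_2=0$ works for $j=1$. Suppose that (4.6) holds for some $j$.

Adding $\gamma^j\zeta$ to $v_1$ changes both marginals by
$$\gamma^jf\zeta\;m_0^{-1}\!\int\psi'(1-|z|^2/2)\,dz+O(\gamma^{j+1}).$$
The integral is positive, so a smooth $\zeta$ can be chosen that makes $r_1-f=O(\gamma^{j+1})$. Afterwards $r_1-r_2=\gamma^{j+1}u+O(\gamma^{j+2})$ with a smooth function $u$. Both marginals have the same mass, so $\int u=0$.

Next, add $\gamma^j\zeta$ to $v_1$ and subtract it from $v_2$, with a new function $\zeta$. For $x'=x+\ell z$ this changes $\tilde\theta$ by $-\gamma^j\ell\,(\nabla\zeta\cdot z+O(\ell))$. Each marginal thus changes by $O(\gamma^j\ell)$, and so by $O(\gamma^{j+1})$. For smooth $\chi$, the quantity
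$$\int\chi\,(r_1-r_2)\,dx=\iint\big(\chi(x)-\chi(x')\big)\psi(\tilde\theta)\,W\,dx\,dx'$$
changes to leading order by
$$\gamma^{j+1}\iint\frac{f\sqrt J}{m_0}\,\psi'(\vartheta)\,(\nabla\zeta\cdot z)(\nabla\chi\cdot z)\,dz\,dx=\gamma^{j+1}\int fA^{-1}\nabla\zeta\cdot\nabla\chi\,dx .$$
Here we used $\int\psi'(1-|z|^2/2)\,zz^\top dz=m_0I$. The elliptic equation $\operatorname{div}(fA^{-1}\nabla\zeta)=u$ has a smooth solution on the torus, because $\int u=0$. With this $\zeta$, (4.6) holds for $j+1$. We stop at $j=M$. ∎

Let $T_\gamma(x)$ be the conditional mean of $y$ given $x$ under $\pi_\gamma$. Let $I_\gamma(x)$ be the same mean under the self-transport plan $k\cdot(\lambda_1\otimes\lambda_1)$. These means are well defined on the torus once the conditional laws lie in small balls, which part 3 below guarantees. The debiased barycentric map is $T_\gamma-(I_\gamma-\mathrm{id})$. Its entropic version is studied in [23].

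**Theorem 4.10 (Second order accuracy).** *Let $f_1,f_2$ be smooth positive densities on $\mathbb T^n$. Let $\varphi$ be smooth on $(0,\infty)$ and satisfy part 1 of Assumption 4.3. Then the following holds for small $\gamma$.*

1. *$|S_\gamma(\mu_1,\mu_2)-\mathrm{OT}(\mu_1,\mu_2)|\le C\gamma^2$.*
2. *After adding opposite constants to its components, every solution of (P\*) satisfies*
$$\|\alpha_1-\gamma-\bar\alpha_1\|_\infty+\|\alpha_2-\bar\alpha_2\|_\infty\le C\gamma^2 .$$
3. *The optimal plan satisfies*
$$\{c-\bar\alpha_1\oplus\bar\alpha_2\le\gamma-C\gamma^2\}\subset\operatorname{spt}\pi_\gamma\subset\{c-\bar\alpha_1\oplus\bar\alpha_2\le\gamma+C\gamma^2\}.$$
4. *$\|T_\gamma-(I_\gamma-\mathrm{id})-T\|_\infty\le C\gamma^2$.*

*Proof.* Part 1 is Theorem 4.7 with $\beta=1$. For the other parts, apply Lemma 4.9 and put $\eta=\gamma^M$. We take $M$ so large that $\tau:=(\eta\,\ell^{-n-2})^{1/2}\le\gamma^2$. Define continuous functions $a$ and $b$ by
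$$\alpha_1=\bar\alpha_1+\gamma(1+v_1+a),\qquad\alpha_2\circ T=\bar\alpha_2\circ T+\gamma(v_2-b).$$
The optimal density is $\psi(\theta)$, where $\theta=\tilde\theta+d$ and $d(x,x')=a(x)-b(x')$. The function
$$Z=\big(\psi(\theta)-\psi(\tilde\theta)\big)W$$
satisfies $Z\ge-C\ell^{-n}$ and $Zd\ge0$, and both of its marginals are $O(\eta)$ at every point. On $\mathcal N=\{|x-x'|\le\delta\ell\}$ we have $\frac12\le\tilde\theta\le2$, and therefore
$$|Z|\ge C^{-1}\ell^{-n}\min(|d|,1)\quad\text{on }\mathcal N.\tag{4.7}$$
Subtracting the same constant from $a$ and $b$, we arrange $\int a\,dx=0$.

*i) An $L^1$ bound.* Let $L=\ell^{-n}\iint_{\mathcal N}|d|$. For $|e|\le\delta\ell/2$, average the inequality
$$|a(x+e)-a(x)|\le|d(x+e,x')|+|d(x,x')|$$
over $x'\in B(x,\delta\ell/2)$. This gives $\|a(\cdot+e)-a\|_1\le CL$. Every translation of the torus is a sum of $O(1/\ell)$ such steps. Averaging over all translations yields $\|a\|_1\le CL/\ell$, and then also $\|b\|_1\le CL/\ell$.

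The function $\min(s^2,|s|)$ is comparable to a convex function. By Jensen's inequality, (4.7) and the bound on the marginals of $Z$,
$$\min(L^2,L)\le C\iint Zd\le C\eta\,(\|a\|_1+\|b\|_1)\le C\eta L/\ell .$$
Hence $L\le C\eta/\ell$, and $\|a\|_1+\|b\|_1\le C\eta/\ell^2=C\tau^2\ell^n$.

*ii) A uniform bound.* The set $E=\{|a|>\tau\}\cup\{|b|>\tau\}$ has measure at most $C\tau\ell^n$. Suppose that $a(x)>\tau$. Then $Z(x,\cdot)\ge0$ outside $E$, and $E$ covers less than half of $B(x,\delta\ell)$. By (4.7),
$$C\eta\ge\int Z(x,x')\,dx'\ge C^{-1}\min(a(x)-\tau,1)-C\tau .$$
So $a\le C_1\tau$ everywhere, for some constant $C_1$. The second marginal gives $b\ge-C_1\tau$ in the same way.

If now $a(x)<-C_1\tau$, then $Z(x,\cdot)\le0$ everywhere, and (4.7) gives $\min(-a(x)-C_1\tau,1)\le C\eta$. The upper bound for $b$ is analogous. Altogether,
$$\|a\|_\infty+\|b\|_\infty\le C\tau\le C\gamma^2 .$$

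*iii) Conclusion.* Since $v_i=O(\gamma)$, part 2 follows. Part 3 follows from part 2, because $\operatorname{spt}\pi_\gamma$ is the closure of $\{\alpha_1\oplus\alpha_2>c\}$. By (4.4), (4.5) and $|\theta-\tilde\theta|\le C\gamma^2$,
$$T_\gamma=T+\frac{\gamma\sigma}2\nabla\log f+O(\gamma^2).$$
The correction term does not depend on $\mu_2$. For $\mu_2=\mu_1$ the optimal plan is $k\cdot(\lambda_1\otimes\lambda_1)$, so the same formula reads $I_\gamma=\mathrm{id}+\frac{\gamma\sigma}2\nabla\log f+O(\gamma^2)$. Subtraction proves part 4. ∎

## 5 Conclusion

Balanced reference measures allow sparse regularizations to be debiased. For every Young's function in Assumption 1.1 they lead to a divergence that is defined for all marginals and metrizes weak convergence. For sufficiently regular data and blur length $\ell$, its bias is $O(\ell^3)$ on convex bodies and $O(\ell^4)$ on the torus. The usual $L^p$ schemes have a bias of order $\ell^2$, which in general survives the subtraction of self-transport values.

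Some questions remain open. The Sinkhorn divergence is convex in each argument, and we do not know whether this holds for other Young's functions. Theorem 4.10 is proved only on the torus, and on domains one expects boundary layers like those in [15]. We have not shown that the exponents in Theorem 4.7 are optimal, nor tracked how the constant in Theorem 3.4 depends on $\gamma$.

## Appendix

### A Proof of Lemma 4.5

Let $\Omega^\circ$ be the set of points of $\Omega_1$ at distance more than $R\ell$ from the boundary. On the torus, let $\Omega^\circ=\mathbb T^n$. The set $\Omega_1\setminus\Omega^\circ$ has measure $O(\varepsilon^2)$. On it, $\omega\ge e^{-R}$ and the marginals are bounded. On $\Omega^\circ$, (4.2) shows that both marginals equal
$$m_0^{-1}f\sqrt J\int\Psi(\vartheta)\,dz+O(\ell^\beta)=\sigma f+O(\ell^\beta).$$
This proves the first claim.

Up to $O(\varepsilon^2)$, the total mass is
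$$\frac1{m_0}\int_{\Omega^\circ}\int_{|z|\le R}\Psi(\vartheta-d)\sqrt{f(x+\ell z)}\sqrt{f(x)J(x)}\,dz\,dx,$$
where
$$d(x,z)=\int_0^1(1-t)\big(A(x+t\ell z)-A(x)\big)z\cdot z\,dt=O(\ell^\beta).$$
We expand to first order in $d$ and in $\sqrt{f(x+\ell z)}-\sqrt{f(x)}$. We have
$$|\Psi(\vartheta-d)-\Psi(\vartheta)+\psi(\vartheta)d|\le|d|\,\big(\psi(\vartheta+|d|)-\psi(\vartheta-|d|)\big).$$
So by (4.3) the remainder contributes $O(\ell^{2\beta})$. The term of order zero contributes $\sigma+O(\varepsilon^2)$.

The terms of order one are bounded linear combinations, or averages over $t\in[0,1]$, of integrals
$$\mathcal I=\iint G(x,z)\big(b(x+t\ell z)-b(x)\big)\,dz\,dx .$$
Here either $G=\Psi(\vartheta)\sqrt{fJ}$ and $b=\sqrt f$, or $G=\psi(\vartheta)f\sqrt J\,z_iz_j$ and $b=A_{ij}$. In both cases $G$ is bounded and even in $z$, and $b\in C^{0,\beta}$.

At a cost of $O(\varepsilon^2)$, we integrate over the set where $x$ and $x+t\ell z$ lie in $\Omega_1$ and $|z|\le R$. This set is invariant under the measure preserving involution $(x,z)\mapsto(x+t\ell z,-z)$. Averaging $\mathcal I$ with its image under the involution gives
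$$\mathcal I=-\frac12\iint\big(G(x+t\ell z,z)-G(x,z)\big)\big(b(x+t\ell z)-b(x)\big)\,dz\,dx .$$
The second factor is $O(\ell^\beta)$. By (4.3), the absolute value of the first factor has $z$-integral $O(\ell^\beta)$. Hence $\mathcal I=O(\ell^{2\beta})$. ∎

### B Proof of Lemma 4.8

Fix $x_0$ and consider $(x,t)$ near $(x_0,0)$. By a partition of unity, we may assume that $g$ is supported, in the variable $z$, near one point $z_0$ with $|z_0|\le R$.

If $\vartheta(x_0,z_0)\ne0$, then $F(\Theta)$ is smooth near $(z_0,x_0,0)$, and it vanishes there if $|z_0|=R$. The claim is clear in this case.

If $\vartheta(x_0,z_0)=0$, then $0<|z_0|<R$ and $\nabla_z\Theta\neq0$ nearby. We can use $s=\Theta$ as one of the variables of integration. The integral becomes $\int F(s)\,g_1(s,x,t)\,ds$, where $g_1$ is smooth and compactly supported in $s$. This is smooth in $(x,t)$. Compactness of $\mathbb T^n$ completes the proof. ∎

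## References

[1] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.

[2] M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. AISTATS, 2018.

[3] L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131, 1990.

[4] C. Cardoso-Perelló, A. González-Sanz, M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

[5] S. Chen, J. Liu, X.-J. Wang. Global regularity for the Monge–Ampère equation with natural boundary condition. *Ann. of Math.* 194, 2021.

[6] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS, 2020.

[7] G. Conforti, L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.* 280, 2021.

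[8] D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I* 329, 1999.

[9] A. Dessein, N. Papadakis, J.-L. Rouas. Regularized optimal transport and the rot mover's distance. *J. Mach. Learn. Res.* 19, 2018.

[10] S. Eckstein, M. Nutz. Convergence rates for regularized optimal transport via quantization. *Math. Oper. Res.* 49, 2024.

[11] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.

[12] A. Garriz-Molina, A. González-Sanz, G. Mordant. Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. Preprint, 2024.

[13] A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyré. Sample complexity of Sinkhorn divergences. AISTATS, 2019.

[14] A. Genevay, G. Peyré, M. Cuturi. Learning generative models with Sinkhorn divergences. AISTATS, 2018.

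[15] A. González-Sanz, M. Nutz. Geometry and convergence of quadratically regularized optimal transport II. arXiv:2610.02077, 2026.

[16] A. González-Sanz, M. Nutz, A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.

[17] H. Janati, M. Cuturi, A. Gramfort. Debiased Sinkhorn barycenters. ICML, 2020.

[18] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini. The Riemannian geometry of Sinkhorn divergences. Preprint, 2024.

[19] D. Lorenz, H. Mahler. Orlicz space regularization of continuous optimal transport problems. *Appl. Math. Optim.* 85, 2022.

[20] D. Lorenz, P. Manns, C. Meyer. Quadratically regularized optimal transport. *Appl. Math. Optim.* 83, 2021.

[21] N. F. Marshall, R. R. Coifman. Manifold learning with bi-stochastic kernels. *IMA J. Appl. Math.* 84, 2019.

[22] M. Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847, 2024.

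[23] A.-A. Pooladian, M. Cuturi, J. Niles-Weed. Debiaser beware: pitfalls of centering regularized transport maps. ICML, 2022.

[24] A. Ramdas, N. García Trillos, M. Cuturi. On Wasserstein two-sample testing and related families of nonparametric tests. *Entropy* 19, 2017.

[25] G. Strang. Accurate partial difference methods II. Non-linear problems. *Numer. Math.* 6, 1964.

[26] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[27] C. L. Wormell, S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.* 59, 2021.
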